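# Removing the Distance Prediction from Algorithms for the Single-Source Many-Targets Shortest-Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feijen and Schäfer asked whether one predicted number, the distance $D$ from the source to the nearest target, can speed up an exact shortest path computation. We bound what this prediction can achieve for every algorithm that, like theirs, certifies its answer by computing the distances of all nodes closer than $D$. Running time is measured in the number $k$ of edges leaving nodes within distance $D$.

Suppose such an algorithm runs in time $O(kf(k))$ when it is told $D$ exactly, where $f$ is non-decreasing and $f(k+1)=O(f(k))$. We turn it into a Las Vegas algorithm that uses no prediction and runs in expected time $O(kf(k)+k\log\log k)$. Thus no bound of order $k\log\log k$ or above needs the prediction. As an example, we solve the problem without predictions in expected time $O(k\log\log k)$ on topologically numbered acyclic graphs with non-negative real weights. We also show that the additive term is optimal among black-box reductions that use the given algorithm to enlarge a ball of settled nodes and discard its interrupted runs.

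## 1 Introduction

An algorithm with predictions is judged first by its *consistency*, that is, by how it performs when the prediction is correct. A good consistency bound suggests that the predicted quantity is worth learning. But the same bound might also be attainable with no prediction at all. In this paper, we show that this happens for a basic shortest path problem, whichever way the prediction is used.

In the *single-source many-targets shortest path problem (SSMTSP)*, the input is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, weights $w:E\to\mathbb R_{\ge0}$, a source $s$ and a target set $T$. Let $\delta(v)$ be the distance from $s$ to $v$. We seek a path of length $D=\min_{t\in T}\delta(t)$ to a target. The standard certificate of optimality consists of the distances of all nodes closer than $D$. These define the optimal dual solution $\pi(v)=\min\{\delta(v),D\}$.

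Feijen and Schäfer (2021) supply Dijkstra's algorithm with a prediction of $D$. Extending the pruning heuristic of Bast et al. (2003), they keep nodes whose labels exceed the prediction in a reserve, and move them to the priority queue in batches when necessary. They prove savings on random instances and give instances on which their algorithm saves nothing. This leaves open whether another algorithm could gain much more from the same number. There is reason to expect so: once $D$ is known, every node with label at most $D$ may be scanned *in any order* without leaving the relevant part of the graph.

If time is measured in $n$ and $m$, the question is easy. One adds a sufficiently remote artificial target at a known distance and obtains all distances in the graph. However, the purpose of both the many-targets problem and the prediction is to avoid reading the whole graph. We therefore call $\{v:\delta(v)\le D\}$ the *ball* and measure time in its *volume*
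$$k=|\{(u,v)\in E:\ \delta(u)\le D\}|.$$
Dijkstra's algorithm takes time $O(k\log k)$.

With this measure, guessing $D$ is delicate. A guess that is slightly too large can enclose arbitrarily many more than $k$ edges. Searching over guesses costs a logarithmic factor, which is the entire gap between $k$ and $k\log k$. Moreover, the candidate values for $D$ only appear as the search proceeds.

### 1.1 Our Contributions

1. We show that the prediction can be removed (Theorem 1). From any algorithm that is given $D$ and computes the distance certificate in time $O(kf(k))$, with $f$ non-decreasing and $f(k+1)=O(f(k))$, we obtain a prediction-free Las Vegas algorithm with expected time
$$O(kf(k)+k\log\log k).$$
Hence, for $f(k)=\Omega(\log\log k)$, expected time $O(kf(k))$ is achievable with a perfect prediction if and only if it is achievable without one. The given algorithm is used as a black box.

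2. We give an example in which this transfer yields a new bound (Corollary 1). On acyclic graphs whose nodes are numbered topologically, SSMTSP can be solved without predictions in expected time $O(k\log\log k)$. Weights are only added and compared, and node numbers are handled on a word RAM. The benchmark Oracle of Feijen and Schäfer, which is the pruned Dijkstra algorithm given $D$, needs $\Omega(k\log k)$ time in the worst case on these graphs.

3. We prove a matching lower bound for *ball-growing reductions* (Theorem 2). These call the given algorithm to enlarge the settled ball, and learn nothing from an interrupted call except that it did not finish. Even if calls take linear time, every such reduction, randomised or not, has worst-case expected cost $\Omega(k\log\log k)$. With $D$ known, the cost is $O(k)$. In this model, a perfect prediction is thus worth a factor $\Theta(\log\log k)$.

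Our bounds are worst-case bounds in terms of $k$. They leave room for constant-factor savings, such as those in the experiments of Feijen and Schäfer. They do not cover algorithms whose certificate is a dual solution other than the distances. Theorem 2 concerns reductions and is not an unconditional lower bound for SSMTSP.

### 1.2 Related Work

**Algorithms with predictions.** Dinitz et al. (2021) and Chen et al. (2022) speed up matching and shortest path algorithms by predicting a whole dual solution. Benomar and Coester (2024) speed up priority queues with predictions for the individual keys. Our results concern only the single value $D$.

**Searching with an unknown optimum.** Increasing a threshold until it reaches the optimum is a classical device (Korf, 1985; Ukkonen, 1985). The work closest to ours is that of Helmert et al. (2019), who also run threshold searches under a budget and abort them. Their overhead is a factor $O(\log(D/\delta_{\min}))$, where $\delta_{\min}$ is the smallest gap between relevant path costs. We know of no earlier general reduction for our problem with sublogarithmic overhead.

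Smaller overheads are known when there is more structure. Gabow and Tarjan (1988) lose a factor $O(\log^*n)$ for bottleneck problems, whose candidate values are given in advance. Chan (1999) loses a constant factor for problems that split into a constant number of subproblems, each smaller by a constant factor. On binary trees, the heap selection algorithm of Frederickson (1993) finds any given number of nearest nodes in linear time.

**Classical shortest path algorithms.** Duan et al. (2025) broke the sorting barrier for directed graphs. For $m=O(n)$, their bound was improved to $O(n\sqrt{\log n\log\log n})$ by Duan et al. (2026), and to $O(n\sqrt{\log n}(\log\log n)^{1/4})$ by Grishin and Zabokritskiy (2026). These algorithms pass a batch of the smallest frontier labels to a distance-bounded subroutine, and we borrow this idea. Their subroutine returns a correct smaller ball when its workload becomes too large. An arbitrary algorithm offers no such guarantee. Haeupler et al. (2024) prove instance-optimality results for variants of Dijkstra's algorithm. These count accesses to the graph, whereas we count time.

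**Tools.** We use the logarithmic method of Bentley and Saxe (1980), and the reserve and batch insertions of Feijen and Schäfer. Our random budgets are in the spirit of the cut-off schedules of Luby et al. (1993).

### 1.3 Organisation of Paper

Section 2 fixes the model and explains how an algorithm with predictions can enlarge a ball. Section 3 presents and analyses the reduction, and applies it to acyclic graphs. Section 4 proves the lower bound.

## 2 Preliminaries

### 2.1 Model

We use a word RAM with real registers that can be added and compared in constant time. The out-degree of a node, its $i$th outgoing edge and its membership in $T$ are available in constant time. Parallel edges are allowed, and some target is reachable. Arrays are initialised lazily, so fresh working memory costs constant time. Logarithms are binary.

A *rate function* is a non-decreasing function $f\ge1$ with $f(k+1)=O(f(k))$. An *exact-prediction algorithm of rate $f$* receives an instance and its value $D$. It outputs all nodes with $\delta(v)<D$, with their distances, in expected time $O(kf(k))$. It may be deterministic or Las Vegas. Nothing is required of it when the prediction is wrong.

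We run such an algorithm $\mathcal A$ in lockstep with Dijkstra's algorithm and take the first answer. We may therefore assume that $\mathcal A$ never takes more than $O(k\log 2k)$ steps and that $f(k)\le\log 2k$.

A class of instances is *closed* if it is preserved by two operations:

- changing the weights to other non-negative reals;
- adding a new source with edges to some old nodes and to one new sink, which becomes the only target.

The class of all instances is closed. So is the class of *topologically numbered* instances, in which node numbers increase along every edge.

### 2.2 Growing the Ball

A search has *radius* $\rho\ge0$ if the *settled* nodes are exactly those with $\delta(v)\le\rho$ and their distances are known. An edge $(u,v)$ with $u$ settled is an *item*, with *key* $\delta(u)+w(u,v)$. An item is *live* if its key exceeds $\rho$, whether or not $v$ is settled.

For $P>\rho$, let $L(\rho,P)$ be the set of live items with key at most $P$. Let $N(\rho,P)$ be the number of edges whose tail has distance in $(\rho,P]$. Put
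$$x(\rho,P)=|L(\rho,P)|+N(\rho,P).$$
If $P\le D$, then $x(\rho,P)\le k$. For disjoint intervals $(\rho_i,P_i]\subseteq[0,D]$, an edge is counted at most once for its key and once for its tail. Hence
$$\sum_i x(\rho_i,P_i)\le 2k.\tag{1}$$

**Lemma 1.** *Let $\mathcal A$ have rate $f$ on a closed class containing the instance. Given $P>\rho$ and the non-empty set $L(\rho,P)$, we can find all nodes with distance in $(\rho,P]$, and their distances, using only scratch memory. With $x=x(\rho,P)$, this takes expected time $O(xf(x))$ and worst-case time $O(x\log 2x)$.*

*Proof.* Add a source $s'$ and a single target $t'$, joined by an edge of weight $P$. For each item $(u,v)\in L(\rho,P)$ with $v$ unsettled, add an edge $(s',v)$ whose weight is the item's key. Give weight $P+1$ to every edge entering a settled node. Only the edges leaving $s'$ are written down. Every other access is simulated in constant time.

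A path of length at most $P$ from $s'$ to an old node avoids the settled nodes. It therefore corresponds to a walk of the same length from $s$. Conversely, let $\delta(v)\in(\rho,P]$. A shortest path to $v$ consists of settled nodes followed by unsettled ones, and the edge between the two parts lies in $L(\rho,P)$.

So the new ball consists of $s'$, $t'$ and the required nodes, and these have their original distances. Its volume is at most $x+1$, and its target has distance exactly $P$. We run $\mathcal A$ with this correct prediction. A search along tight edges then finds the nodes at distance exactly $P$ in time $O(x)$. ∎

## 3 Dijkstra's Algorithm with Random Budgets

**Theorem 1.** *Suppose a closed class of instances has an exact-prediction algorithm of rate $f$. Then a Las Vegas algorithm without predictions computes $D$, a shortest path to a nearest target, and all distances in the ball, in expected time $O(kf(k)+k\log\log k)$ on every instance of the class.*

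The idea is as follows. Before moving a batch of items from the reserve to the priority queue, we try to skip the batch by applying Lemma 1 with its largest key. The attempt gets a random time budget. The tail of the budget is heavy enough for the occasional successes to pay for all failures, unless the attempt spans a very large volume. We arrange the reserve so that such attempts are rare.

### 3.1 Detailed Description of Dijkstra-Budget

The algorithm has a parameter $\lambda$, a power of two that is at least a sufficiently large constant $\lambda_0$. One should think of $\lambda\approx\log k$. Ties between keys are broken by creation order when items are sorted or selected.

**The reserve.** New items are collected in a *buffer*, whose live items form a binary heap. When the buffer has received $\lambda^6$ items, live or not, it is emptied into $\lambda$ sorted *runs* of $\lambda^5$ items each. These runs form a *pile*.

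The *width* of a pile is its number of runs. Two piles of equal width are merged at once, by joining their lists of runs. A pile of width $r$ holds $F=r\lambda^5$ items. Each run has a pointer to its first live item.

**Horizons.** A binary heap PQ holds copies of some live items of the piles, at most one copy of each. Every pile has a *horizon* $h$, and the piles are kept in a heap ordered by horizon. A pile is *active* if $h>\rho$ and *expired* otherwise. A newly formed or merged pile has $h=0$.

**Budgets.** For a pile of width $r$, let $b=r\lambda$ and $z=3\log\lambda$. Its budget is $B=b\cdot4^Z$, where $Z\in\{0,\dots,z\}$ is drawn afresh with $\mathbf P(Z\ge i)=2^{-i}$ for $0\le i\le z$. The largest possible budget is $b\cdot 4^z=F\lambda^2$.

**Advancing.** The procedure Advance$(P)$ lists $L(\rho,P)$ and applies Lemma 1. It writes only to scratch memory, so it can be abandoned at any moment.

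To *commit* its result, we set $\rho=P$ and settle the new nodes. If one of them is a target, we stop. Otherwise we delete the items of the list from PQ and the buffer heap, advance the pointers of their runs, and feed the new items to the buffer.

```
Algorithm 1: Dijkstra-Budget(G, w, s, T, λ)

ρ = 0; settle all nodes at distance 0; feed their items to the buffer
while no target is settled:
    if no pile is expired:                                 // plain step
        P = smallest key in PQ or the buffer heap
        run Advance(P) to completion and commit
    else:
        take the widest expired pile; let r be its width
        if it has fewer than r live items:                 // drain
            copy them to PQ; h = ∞
        else:                                              // attempt
            S = its r smallest live items; P = largest key in S
            draw B; run Advance(P) for at most B steps
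            if it finished: commit                         // success
            else: copy S to PQ; h = P; build the index     // failure
```

The live items of the pile outside $S$ form a suffix of each run. The *index* is a binary heap on the first items of these suffixes, built in time $O(r)$. Together with the suffixes, it is a heap-ordered tree in which every node has at most three children.

To find $S$, we use the theorem of Frederickson (1993) that the $j$ smallest elements of a binary min-heap can be found in time $O(j)$. We hang the live parts of the runs below a binary tree of $r-1$ dummy elements with key $-\infty$, and take $j=2r-1$.

### 3.2 Correctness Proof

**Invariant 1.** *Every active pile with horizon $h$ satisfies the following.*

- *(P1) Its live items with key below $h$ are in PQ.*
- *(P2) If $h<\infty$, then PQ contains an item of the pile with key $h$. The tree formed by its index and suffixes contains only live items, and contains all its live items that are not in PQ.*

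*Proof.* A pile becomes active through a drain or a failure, and both establish the properties. The items of a pile do not change until it is merged, and an item leaves PQ only when it ceases to be live. Items with key at least $h$ stay live until $\rho\ge h$, at which point the pile expires. ∎

**Lemma 2.** *Dijkstra-Budget terminates and is correct. Each plain step has $P\le D$. In each call of Advance, the set $L=L(\rho,P)$ is non-empty and can be listed in time $O(|L|)$.*

*Proof.* In a plain step, Invariant 1 shows that $P$ is the smallest live key. A shortest path to a nearest target leaves the settled set by a live item with key at most $D$. So $P$ exists and $P\le D$. In both kinds of call, $P$ is the key of a live item, so $L\ne\emptyset$.

In a heap-ordered tree of bounded degree, the keys up to $P$ can be listed in time proportional to one plus their number. We do this for PQ, the buffer heap and the heap of piles. The piles fall into three groups.

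- A pile with $h>P$ contributes nothing outside PQ, by (P1), and is not visited.
- A pile with $\rho<h\le P$ is searched through its index. By (P2), it contains an item of $L$, which pays for the visit.
- An expired pile is searched run by run from the pointers. This happens only during an attempt. The expired piles have distinct widths, of which $r$ is the largest, so they have fewer than $2r\le2|L|$ runs in total.

Each item is found at most twice, and duplicates are removed by marking. The total time is $O(|L|)$.

By Lemma 1, every commit produces a correct ball. It also ends the life of at least one item. Each failure or drain makes an expired pile active, so only finitely many occur between commits. The algorithm therefore stops with $\rho\ge D$. The smallest distance of a settled target is then $D$, and a search along tight edges in the ball gives a shortest path in time $O(k)$. ∎

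### 3.3 Running Time

**Lemma 3 (Key Lemma).** *The budget $B$ of a pile with $F$ items satisfies*
$$\mathbf E[\min\{B,\tau\}]\le3\tau\,\mathbf P(B\ge\tau)\quad\text{for all }0<\tau\le F\lambda^2,\qquad\text{and}\qquad\mathbf E[B]\le\frac{3F}{\lambda}.$$

*Proof.* The first claim is clear if $\tau\le b$. Otherwise, let $i\ge1$ be the least integer with $b4^i\ge\tau$. Then $\tau\,\mathbf P(B\ge\tau)>b4^{i-1}2^{-i}=b2^{i-2}$, while
$$\mathbf E[B\cdot\mathbf 1_{B<\tau}]=\sum_{j<i}2^{-j-1}b4^j<b2^{i-1}.$$
This proves the first claim. Taking $\tau=F\lambda^2$ gives $\mathbf E[B]\le3F\lambda^22^{-z}=3F/\lambda$. ∎

Call an attempt on a pile with $F$ items *long* if $P\ge D$ or $x(\rho,P)>F$, and *short* otherwise. The algorithm does not know which case applies, but the case is determined before the budget is drawn.

**Lemma 4.** *In every execution and for every width $r$, at most $3k/F$ long attempts are made on piles of width $r$.*

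*Proof.* Only edges leaving nodes of the ball are ever fed to the buffer. Each belongs to at most one pile of width $r$. So there are at most $k/F$ such piles, and at most $k/F$ attempts are the last one on their pile.

Consider any other attempt of width $r$, with interval $(\rho,P]$. The next attempt of width $r$ is on the same pile, since existing piles have distinct widths. At that time the radius is at least $P$: either the first attempt succeeded, or it set $h=P$ and the pile has since expired. As the algorithm is still running, $P<D$.

The intervals of these attempts are therefore disjoint and lie in $[0,D]$. By (1), at most $2k/F$ of them have $x(\rho,P)>F$. ∎

**Lemma 5.** *If $2^\lambda\ge k$, then Dijkstra-Budget has expected running time $O(kf(k)+k\log\lambda)$.*

*Proof.* There are at most $\lambda$ different widths. An insertion into PQ and the later deletion cost $O(\lambda)$ together, which we charge to the insertion.

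*Bookkeeping.* The buffer, the sorting and the run pointers cost $O(\log\lambda)$ per item. Forming and draining a pile of width $r$ cost $O(r\lambda)$, and each pile is drained at most once. For each width, this sums to $O(r\lambda\cdot k/F)=O(k/\lambda^4)$. Plain steps cost $O(kf(k))$ in expectation, by Lemmas 1 and 2 and (1).

*The cost of an attempt.* Condition on the history before an attempt. Let $\tau$ be the number of steps that Advance$(P)$ would take if it were not interrupted. It may depend on the coins of $\mathcal A$, but it is independent of $B$.

Choosing the pile and $S$ takes time $O(r)$. We have $B\ge r$, and also $\tau\ge r$ because Advance lists $S$. A failure costs a further $O(r\lambda)=O(B)$. Apart from bookkeeping, the attempt thus costs $O(\min\{B,\tau\})$.

*Long attempts.* By Lemmas 3 and 4, the expected sum of their budgets is at most $(3k/F)(3F/\lambda)=9k/\lambda$ for each width. Over all widths, it is at most $9k$.

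*Short attempts.* Here $x=x(\rho,P)\le F\le k\le2^\lambda$. By Lemmas 1 and 2, we always have $\tau=O(F\lambda)$, so $\tau\le F\lambda^2$ when $\lambda_0$ is large enough. The function $\varphi(y)=\mathbf P(B\ge y)$ is non-increasing, so $\tau$ and $\varphi(\tau)$ have non-positive covariance. The Key Lemma gives
$$\mathbf E[\min\{B,\tau\}]\le3\,\mathbf E[\tau\varphi(\tau)]\le3\,\mathbf E[\tau]\,\mathbf E[\varphi(\tau)]=O(xf(k))\cdot\mathbf P(\text{success}).$$
The expected cost of all short attempts is therefore $O(f(k))$ times the expected sum of $x$ over the successful ones. Their intervals are disjoint and lie in $[0,D]$, so this sum is at most $2k$ by (1). ∎

*Proof of Theorem 1.* It remains to choose $\lambda$ without knowing $k$. Run Dijkstra-Budget from scratch for $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, abandoning each run after $2^\lambda$ steps. The runs with $2^\lambda<k$ cost $O(k)$ in total.

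Let $\mu_1<\mu_2<\cdots$ be the remaining parameters, so that $\mu_1=O(\log 2k)$ and $\mu_j=2^{j-1}\mu_1$. Put $W=kf(k)+k\log\mu_1$. By Lemma 5, run $j$ has expected cost $O(jW)$ if it is started.

Since $f(k)\le\log2k$, its expected time without the cut-off is also $O(k\mu_j)$. For $j\ge2$ we have $k\le2^{\mu_j/2}$. By Markov's inequality, run $j+1$ is then started with probability $O(\mu_j2^{-\mu_j/2})$. Summing over $j$ gives expected time $O(W)$. ∎

### 3.4 Acyclic Instances

**Corollary 1.** *On topologically numbered instances, SSMTSP can be solved without predictions, including all distances in the ball, in expected time $O(k\log\log k)$.*

*Proof.* Suppose $D$ is given. Keep the unscanned nodes with tentative distance at most $D$ in a queue ordered by *node number*. Repeatedly remove the smallest and relax its outgoing edges. All nodes on a shortest path to a node of the ball lie in the ball and have increasing numbers. Hence each node of the ball is scanned exactly once, with its correct distance, and no other node is scanned.

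The sorting algorithm of Han (2004) and the reduction of Thorup (2007) give a deterministic priority queue for word-sized integers with $O(\log\log j)$ time per operation on $j$ keys. We thus have an exact-prediction algorithm of rate $O(\log\log k)$, and Theorem 1 applies. ∎

The graph may be given implicitly. For example, edit distance with non-negative real costs can be computed in expected time $O(k\log\log k)$, where $k$ counts the cells of the dynamic programming table whose value is at most the optimum. By contrast, Oracle sorts the leaves of a star whose farthest leaf is the target, and so needs $\Omega(k\log k)$ comparisons.

## 4 Lower Bounds on the Overhead

### 4.1 Ball-Growing Reductions

A *ball-growing reduction* is told the graph, but not its weights. It starts with radius $\rho=0$ and must reach $\rho\ge D$. The weights of the current items are called *accessible*. Computation and random bits are free, and there are two paid operations.

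- A *question* is any yes/no question about the accessible weights. It costs $1$.
- A *call* specifies a threshold $P>\rho$ as an integer linear combination of accessible weights, a set of items $L\supseteq L(\rho,P)$, and a budget $B$. It costs $1+|L|+\min\{B,N(\rho,P)\}$. If $N(\rho,P)\le B$, it *succeeds*: the radius becomes $P$, and the reduction learns which nodes were settled. Otherwise the reduction learns only that the call failed.

A call models Lemma 1 with an ideal linear-time algorithm $\mathcal A$. Dijkstra-Budget is a reduction of this kind, and its analysis with $f=1$ gives expected cost $O(k\log\log k)$. If $D$ were available as a threshold, one call of cost $O(k)$ would suffice.

**Theorem 2.** *For infinitely many $k$, there is a distribution on instances of volume $k$ on which every ball-growing reduction has expected cost $\Omega(k\log\log k)$. The graph is a fixed directed tree with out-degrees at most two.*

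We construct instances on which a call that would make substantial progress almost always runs out of budget. The reduction must then move in small steps. To do so, it must learn $\Omega(\log\log k)$ bits per item about when that item ceases to be live.

The restriction to reductions is essential. An algorithm that may read beyond the settled ball solves these particular instances in linear time.

### 4.2 Random Instances

Let $J$ be large, $K=2^J$ and $p=J^{-1/2}$. A *block* of level $j\in\{0,\dots,J\}$ is an integer interval $[a,a+2^j)\subseteq[0,K)$ with $2^j\mid a$. Its *end* is $a+2^j$. The blocks form a binary tree. Number them $1,\dots,2K-1$ in preorder, and give the $i$th block $Q$ the value $\varepsilon_Q=2^{-i}$. Each value exceeds the sum of all later values and is an integer multiple of each of them.

A block is *eligible* if it is a left child and has level at least $1$. If $Q\subsetneq Q'$ are eligible blocks containing $t$, then $Q'$ contains the parent of $Q$. Their ends $e$ and $e'$ therefore satisfy
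$$e'-e\ge|Q|\ge e-t.\tag{2}$$

*Mark* all blocks of level $0$, and mark each eligible block independently with probability $p$. The maximal members among the marked blocks contained in $[0,t)$ partition $[0,t)$. Let $d_t$ be the sum of their values. For a block $Q$ starting at $a$, define its *ceiling* $c_Q=d_a+\varepsilon_Q$.

**Lemma 6.**

1. *If the smallest marked block containing $Q$ ends at $e$, then $d_{e-1}<c_Q\le d_e$. If no marked block contains $Q$, then $c_Q>d_K$. In particular, $d_0<d_1<\dots<d_K$.*
2. *Let $t<u\le K$ and $\eta=\varepsilon_{[t,t+1)}$. Let $R$ be the largest marked block with $t\in R\subseteq[0,u)$. Then $c_R$ is a multiple of $\eta$, and $c_R\le d_u<c_R+\eta$. If $R$ ends at $u$, then $d_u=c_R$.*

*Proof.* We begin with part 2. The block $R$ belongs to the partition of $[0,u)$. If $R$ starts at $a$, the blocks to its left are exactly those of the partition of $[0,a)$. So $d_u-c_R$ is the total value of the blocks to the right of $R$. Every block starting at or before $t$ has a value that is a multiple of $\eta$. The blocks starting after $t$ have total value below $\eta$. This proves part 2.

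For part 1, let $Q$ start at $a$. Suppose that $u\ge a$ and that no marked block containing $Q$ lies in $[0,u)$. A block containing both $a-1$ and $a$ contains $Q$, so the partition of $[0,u)$ splits at $a$. Its blocks within $[a,u)$ do not contain $Q$, and hence follow $Q$ in preorder. Thus $d_u<d_a+\varepsilon_Q$. Taking $u=e-1$ or $u=K$ gives the strict inequalities.

Now let $R=[a',e)$ be the largest marked block ending at $e$. It contains $Q$, and $d_e=c_R$ by part 2. If $R\ne Q$, then $c_Q-d_{a'}$ is a sum of values of distinct proper sub-blocks of $R$, which is less than $\varepsilon_R$. So $c_Q\le d_e$ in either case. Monotonicity follows by taking $Q$ of level $0$. ∎

The instance has three parts.

- A path $v_0,\dots,v_K$ with $w(v_t,v_{t+1})=d_{t+1}-d_t$. The source is $v_0$ and the only target is $v_K$.
- For each $u<K$, a *pendant edge* from $v_u$ to a sink of its own. Choose $j_u\in\{1,\dots,J\}$ uniformly and independently, and let $y_u$ be the ceiling of the level-$j_u$ block containing $u$. The edge has weight $y_u-d_u$, which is positive by Lemma 6. Its key is $y_u$.
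- An edge of weight $2^{-2K}$ from $v_K$ to the start of a path of $K^2$ edges of weight zero.

We have $D=d_K$ and $k=2K+1$.

The reduction is at *position* $t$ if $v_t$ is the last settled node of the main path. At position $t<K$, the accessible weights are determined by $j_0,\dots,j_t$ and the marks of the blocks in $[0,t+1)$. They are multiples of $\eta=\varepsilon_{[t,t+1)}$, and hence so is every threshold. In particular, $D$ and all thresholds are multiples of $2^{-(2K-1)}$. A call with $P>D$ therefore has $N(\rho,P)\ge K^2$.

### 4.3 Progress of Calls

Fix a reduction, and write its expected cost as $CK$. We may assume that $C$ is finite. A successful call that moves the position from $t$ to $t'$ has *progress* $t'-t$. It is a *jump* if its progress is at least $2$. Let $Y$ be the total progress of all jumps.

**Lemma 7.** $\mathbf E[Y]\le3pCK$.

*Proof.* Fix the reduction's coins and all $j_u$. We reveal the marks gradually. At position $t$, the marks of all blocks in $[0,t+1)$ are revealed, and every other revealed eligible block is unmarked. The remaining marks keep their original independent distribution. The revealed marks determine the answers to all questions. They also determine the outcome of calls with $P\le d_{t+1}$, which are not jumps.

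Consider a call with $P>d_{t+1}$. A *candidate* is an eligible block $Q\ni t$ with end $e_Q\ge t+2$ and $c_Q\ge P$. Put $\sigma_Q=e_Q$ if $c_Q=P$, and $\sigma_Q=e_Q-1$ otherwise. The candidates and the numbers $\sigma_Q$ are determined by the revealed marks. The candidates are nested, and $\sigma_Q$ is non-decreasing in their size.

We claim that if $Q$ is the smallest marked candidate, then the last node of the main path within distance $P$ is $v_{\sigma_Q}$. Let $t<u<e_Q$ and take $R$ from Lemma 6(2). Either $R$ ends at $t+1$, so that $c_R=d_{t+1}<P$, or $R$ is marked, eligible and smaller than $Q$. In the second case it is not a candidate, so again $c_R<P$. Both $c_R$ and $P$ are multiples of $\eta$, so $d_u<c_R+\eta\le P$. Since $Q$ is a left child, Lemma 6(2) also gives $d_{e_Q}=c_Q$. This proves the claim, and shows that $N(\rho,P)=2(\sigma_Q-t)$. If no candidate is marked, the same argument gives $P>D$.

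We now *inspect* the candidates in order of size, as long as $2(\sigma_Q-t)\le B$, and stop at the first marked one. There are three cases.

- A marked candidate $Q$ is found. The call succeeds with new position $t'=\sigma_Q$, and $Q\subseteq[0,t'+1)$. We reveal the remaining marks in this interval.
- The budget ends the inspection. The call fails, whatever the uninspected marks are.
- All candidates are inspected and are unmarked. Then $P>D$, and the outcome depends only on $B$.

In each case the inspection determines the outcome, and the description of the revealed marks remains valid.

An inspected candidate $Q$ is marked with conditional probability at most $p$. It then yields progress at most $e_Q-t$. If $Q^*$ is the last candidate inspected, the call costs at least $1+2(\sigma_{Q^*}-t)\ge e_{Q^*}-t$. By (2), the numbers $e_Q-t$ at least double from one candidate to the next. Their sum over the inspected candidates is thus at most twice the cost of the call. So jumps that stop at a marked candidate have expected total progress at most $2pCK$.

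Any other jump has $P>D$. It costs at least $K^2$ and has progress at most $K$. Such jumps contribute at most $C\le pCK$ in expectation. ∎

### 4.4 Information Needed by the Reduction

Define $\kappa_u$ by $d_{\kappa_u-1}<y_u\le d_{\kappa_u}$, with $\kappa_u=\infty$ if $y_u>D$. By Lemma 6, $\kappa_u$ is the end of the smallest marked block that contains $u$ and has level at least $j_u$, if there is one. Let $\kappa=(\kappa_u)_{u<K}$. Let $\Gamma$ consist of all marks and the reduction's coins. We write $\mathbf H$ for entropy.

**Lemma 8.** $\mathbf H(\kappa\mid\Gamma)\ge K\left(\frac12\log J-2\right)$.

*Proof.* Given $\Gamma$, the $\kappa_u$ are independent. Let $M_u$ be the number of levels in $\{1,\dots,J\}$ that would give the same value of $\kappa_u$ as $j_u$ does. Then $\mathbf H(\kappa_u\mid\Gamma)=\mathbf E[\log(J/M_u)]$.

Choose $u$ uniformly. Its binary digits are independent, so its blocks of levels $1,\dots,J-1$ are marked independently with probability $p/2$. Distinct eligible blocks containing $u$ have distinct ends by (2). Levels $j<j'$ therefore give the same value only if the blocks of levels $j,\dots,j'-1$ are unmarked. Hence
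$$\mathbf E[M_u]\le1+2\sum_{i\ge1}(1-p/2)^i\le4/p.$$
By Jensen's inequality, the average of $\mathbf H(\kappa_u\mid\Gamma)$ over $u$ is at least $\log(pJ/4)=\frac12\log J-2$. ∎

*Proof of Theorem 2.* Let $\Pi$ be the transcript of everything the reduction learns. Encode the outcome of each question and each failed call by one bit. For a successful call, use one bit for the success. Then use one bit for each edge of $L$ and each edge leaving a newly settled node, in search order, stating whether its head is newly settled. Given $\Gamma$, this is a prefix-free encoding whose length is at most the cost. Thus
$$\mathbf H(\Pi\mid\Gamma)\le CK.\tag{3}$$

Together, $\Pi$ and $\Gamma$ determine the lists, outcomes and positions of all calls. Let $\ell_u$ be the number of lists containing the pendant edge of $v_u$. Then $\sum_u\mathbf E[\ell_u]\le CK$.

Suppose $\kappa_u<\infty$. Since $0<y_u\le D$, some successful call has $\rho<y_u\le P$. This call either settles $v_u$ or has its pendant edge in the list. It is therefore one of at most $\ell_u+1$ calls that can be read off from $\Pi$ and $\Gamma$. If it moves the position from $t$ to $t'$, then $t+1\le\kappa_u\le t'+1$.

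For a call that is not a jump, this window has at most two values. Now consider a jump with progress $g=t'-t$, and suppose its window contains the ends $e<e'$ of two eligible blocks containing $u$. By (2), $g\ge e'-e\ge e-u$, so $t-g<u<t'$. Call $u$ *covered* if $t-g<u<t'$ holds for some jump. At most $2Y$ indices are covered.

Given $\Pi$ and $\Gamma$, an uncovered index $u$ has at most $2\ell_u+3$ possible values of $\kappa_u$, including $\infty$. A covered index has at most $J$. By Jensen's inequality and Lemma 7,
$$\mathbf H(\kappa\mid\Pi,\Gamma)\le\sum_u\mathbf E[\log(2\ell_u+3)]+2\,\mathbf E[Y]\log J\le K\log(2C+3)+6pCK\log J.\tag{4}$$

Finally, $\mathbf H(\kappa\mid\Gamma)\le\mathbf H(\Pi\mid\Gamma)+\mathbf H(\kappa\mid\Pi,\Gamma)$. Lemma 8, (3) and (4) give
$$\tfrac12\log J-2\le C+\log(2C+3)+\frac{6\log J}{\sqrt J}\,C.$$
We have $\log(2C+3)\le C+2$, and $6\log J\le\sqrt J$ for large $J$. It follows that $C\ge\frac16\log J-\frac43$. Since $k=2^{J+1}+1$, the expected cost $CK$ is $\Omega(k\log\log k)$. ∎
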